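\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}

\title{An Exact Turnpike Criterion, Sparsity and Critical Rates for $\ell^1$-Optimal Control of Semiautonomous Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when $\ell^1$-regularized optimal control of a semiautonomous neural ODE has the exponential turnpike property. The activation is smooth and saturating, and the controls lie in a polytope. We assume strict dissipativity at a nondegenerate stationary optimum, stabilizability, and bounds on optimal states and excess costs. First, the exponential turnpike holds, uniformly in the initial time, if and only if a Hautus test holds on the imaginary axis. The test involves only the control directions in which the penalty is locally smooth and, for a pure $\ell^1$ penalty, their Lie brackets. Second, under this test, optimal controls lie exactly in the stationary face of the penalty outside two boundary layers of bounded length. In stabilization problems they vanish after a time independent of the horizon. Third, if the test fails, the squared deviation integrated at distance at least $\tau$ from both ends is $O(\tau^{1-2k})$, where $k$ is the size of the \emph{smallest} Jordan block responsible for the failure. This order is exact in stabilization problems. For networks in which every neuron depends on time, the exact order in stabilization is $1/\tau$.
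\end{abstract}

\end{frontmatter}

\section{Introduction}

A neural ODE is a differential equation whose vector field is a neural network \cite{chen}. In the semiautonomous architecture (SA-NODE) of Li, Liu, Liverani and Zuazua \cite{li}, the weights are constant and time is an additional input:
\begin{equation}\label{eq:sanode}
\dot x=\sum_{i=1}^P W_i\circ\sigma(A_i^1x+A_i^2t+B_i).
\end{equation}
Jha and George \cite{jg} consider the controlled system
\begin{equation}\label{eq:sys}
\dot y=F(y,t,u):=f_\Theta(y,t)+G_\Phi(y,t)u,
\end{equation}
where $f_\Theta$ and $G_\Phi$ are networks of this type, with an $\ell^1$ penalty on $u$. Their main result is an exponential turnpike property: optimal pairs are exponentially close to a stationary optimum away from the ends of the horizon. They also announce a uniform integral estimate, and that optimal controls have full amplitude on an initial arc and vanish after a time independent of the horizon. The posted version of \cite{jg} ends after its introduction and does not state its hypotheses. We therefore formulate our own, built on the dissipativity that it invokes, and use none of its results.

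With an $\ell^1$ penalty, dissipativity and controllability do not imply an exponential turnpike. Switching on an inactive control to correct an error of size $\eps$ costs order $\eps$, while tolerating the error costs order $\eps^2$ per unit time. A neutral mode may therefore be left partly uncorrected. We identify exactly when this mechanism destroys the exponential turnpike, and what replaces it.

\medskip
\noindent\textbf{Contributions.}
We assume exponential convergence to an autonomous system, which is automatic for $\tanh$ and logistic activations. We also assume strict dissipativity at a nondegenerate stationary optimum, bounded optimal states and excess costs, and stabilizability. These are (H1)--(H4) below. Under them we prove the following.
\begin{itemize}
\item A \emph{necessary and sufficient condition} for the exponential turnpike, uniformly in the initial time (Theorem~\ref{thm:criterion}). It is a rank condition at the stationary pair. For a pure $\ell^1$ penalty it contains Lie brackets, so it cannot be read from the linearized system.
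\item \emph{Exact sparsity} under that condition (Theorem~\ref{thm:sparse}). For box constraints, each component that is zero at the stationary pair vanishes outside boundary layers of bounded length. In stabilization problems the terminal layer is absent.
\item A \emph{polynomial integral turnpike} when the condition fails (Theorem~\ref{thm:critical}). Its exponent is determined by a Jordan block. The exponent is optimal in stabilization problems, and for every terminal cost when the imaginary eigenvalues are semisimple.
\end{itemize}
We need no smallness of the data, no strict convexity in the control, and no uniqueness of optimal controls. The examples in Section~\ref{sec:examples} show that none of the following is implied by (H1)--(H4) alone: exponential decay, a bounded switch-off time, or an initial arc of full amplitude.

\subsection{Related literature}

See \cite{gz} for a survey of turnpike theory. Sufficient conditions for a nonlinear exponential turnpike come from the extremal flow under a strong Legendre condition \cite{tz,trelat}, from dissipativity with a bound on an auxiliary value function \cite{damm}, and from local sensitivity of the optimality system \cite{pal}. Our comparison arguments are closest in spirit to \cite{egpz}, where the control cost is quadratic. Spectral characterizations are known for linear-quadratic problems \cite{gg,ps}; in \cite{ps} a Hautus test on the imaginary axis is applied to the observation. Polynomial turnpikes for infinite-dimensional linear oscillators are studied in \cite{zt}.

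For $\ell^1$ penalties, Esteve-Yag\"ue and Geshkovski \cite{eg} prove the one-arc structure and a polynomial estimate for dynamics that are homogeneous in the control. Sakamoto and Nagahara \cite{sn} give a sufficient turnpike condition for linear minimum-fuel problems. Casas and Kunisch \cite{ck} show that sparse controls shut down near a stable equilibrium; see also \cite{kkr}. Oishi, Iwata and Nagahara \cite{oin} bound the switch-off time for linear discrete-time systems and point out the role of eigenvalues on the unit circle. We do not know of an earlier necessary and sufficient condition for nonlinear $\ell^1$ problems.

The proofs borrow four classical devices: exact penalization \cite{clarke}, the generation of brackets by fast oscillations \cite{sl}, a change of variables in the manner of Goh \cite{goh}, and hole filling \cite{widman}.

\medskip
\noindent\textbf{Organisation.}
The problem and the hypotheses are set out in Section~\ref{sec:formulation}. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} treats two explicit networks.

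\section{Controlled SA-NODEs and the optimal control problem}\label{sec:formulation}

Let $U\subset\R^m$ be a compact convex polytope, such as a box or an $\ell^1$ ball. Let $\ell,\Psi\in C^2(\R^n)$ and
\[
g(u)=\lambda|u|_1+\tfrac\alpha2|u|^2,\qquad \lambda>0,\quad\alpha\ge0 .
\]
The case $\alpha=0$ is the pure $\ell^1$ penalty. For $0\le s<T$ and $x\in\R^n$ we minimize
\[
J_{s,T}(x,u)=\int_s^T\big(\ell(y)+g(u)\big)\,dt+\Psi(y(T))
\]
over measurable $u:[s,T]\to U$, where $y$ solves \eqref{eq:sys} with $y(s)=x$. The value is $V_T(s,x)$, and $V_T(T,\cdot)=\Psi$.

\medskip
\noindent\textbf{(H1) Autonomous limit.} The maps $f_\Theta,G_\Phi$ and their first two $y$-derivatives are continuous, and $|F|\le C(1+|y|)$. There are $\kappa>0$ and $C^2$ maps $\bar f,\bar G$ such that $f_\Theta(\cdot,t)-\bar f$ and $G_\Phi(\cdot,t)-\bar G$ are $O(e^{-\kappa t})$ in $C^2$ on every compact set.

\medskip
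Every SA-NODE with $\tanh$ or logistic activation satisfies (H1), since a neuron with nonzero time weight converges exponentially to a constant. We use no other property of the networks.

Under (H1), minimizers exist and satisfy the Pontryagin principle \cite{cesari}: the solution of
\[
\dot p=-\partial_yF(y,t,u)^\top p-\nabla\ell(y),\qquad p(T)=\nabla\Psi(y(T)),
\]
is such that $u(t)$ minimizes $g(\cdot)+p(t)\cdot G_\Phi(y(t),t)(\cdot)$ on $U$ for a.e.\ $t$. Moreover, $p(t)$ is the gradient of $J_{t,T}(\cdot,u)$ at $y(t)$.

Put $\bar F(y,u)=\bar f(y)+\bar G(y)u$. Fix compact sets $K_0\subset K$ and a pair $(\bar y,\bar u)\in\operatorname{int}K_0\times U$ with $\bar F(\bar y,\bar u)=0$. Write
\[
\bar\ell=\ell(\bar y)+g(\bar u),\qquad A=\partial_y\bar F(\bar y,\bar u),\qquad B=\bar G(\bar y).
\]
An \emph{optimal pair} is a minimizer $(y,u)$ for some $0\le s<T$ and $x\in K_0$. For such a pair, $d(t)=\min\{t-s,T-t\}$.

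\medskip
\noindent\textbf{(H2) Nondegenerate strict dissipativity.} There are $c>0$ and $S\in C^1(\R^n)$ with locally Lipschitz gradient such that
\[
L(y,u):=\ell(y)+g(u)-\bar\ell+\nabla S(y)\cdot\bar F(y,u)\ge c|y-\bar y|^2\qquad\text{on }K\times U.
\]
The pair $(\bar y,\bar u)$ is the only minimizer of $\ell+g$ among the zeros of $\bar F$ in $K\times U$. Finally, $\bar u$ lies in the relative interior of the set $\cF$ in \eqref{eq:face} (strict complementarity).

\medskip
To define $\cF$, let $\bar p=\nabla S(\bar y)$ and note that
\[
L(\bar y,u)=\psi(u)+\tfrac\alpha2|u-\bar u|^2,\qquad
\psi(u):=\lambda(|u|_1-|\bar u|_1)+(\alpha\bar u+B^\top\bar p)\cdot(u-\bar u).
\]
Since $L\ge0$ and $\psi$ is convex with $\psi(\bar u)=0$, we have $\psi\ge0$ on $U$. The \emph{stationary face} and its space of directions are
\begin{equation}\label{eq:face}
\cF=\{u\in U:\psi(u)=0\},\qquad E=\spn(\cF-\bar u).
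\end{equation}
If $\bar u=0$, then (H2) gives $E=\{0\}$. If $U=[-M,M]^m$, then $E$ is spanned by the coordinates with $0<|\bar u_j|<M$, and the other coordinates are constant on $\cF$.

\medskip
\noindent\textbf{(H3) Bounds.} Optimal pairs stay in $K\times U$, and $V_T(s,x)\le(T-s)\bar\ell+C$ for all $x\in K_0$ and $0\le s<T$.

\medskip
\noindent\textbf{(H4) Stabilizability.} There is $\tau_1>0$ such that, for each $\xi(0)\in\R^n$, some bounded control $v$ with values in the cone $\R_+(U-\bar u)$ steers $\dot\xi=A\xi+Bv$ to $|\xi(\tau_1)|\le\frac14|\xi(0)|$.

\medskip
If $\bar u\in\operatorname{int}U$, then (H4) is the usual stabilizability of $(A,B)$. We call the terminal cost \emph{matched} if $\Psi-S$ attains its minimum over $K$ at $\bar y$.

Let $(e_j)$ be an orthonormal basis of $E$, and set
\[
X_j=\bar Ge_j,\qquad b_j=X_j(\bar y),\qquad M_j=\partial_yX_j(\bar y),\qquad b_{ij}=[X_i,X_j](\bar y)=M_jb_i-M_ib_j.
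\]
Let $\mathsf B$ be the matrix whose columns are
\[
\text{the }b_j\ \text{ if }\alpha>0,\qquad\qquad\text{the }b_j\text{ and the }b_{ij}\ (i<j)\ \text{ if }\alpha=0.
\]
It has no columns if $E=\{0\}$. Let $R$ be the reachable subspace of $(A,\mathsf B)$, let $\Pi$ be the orthogonal projection onto $R^\perp$, and let $\hat A=\Pi A|_{R^\perp}$. Then $\Pi A=\hat A\Pi$.

We measure deviations by
\[
D(y,u)=|y-\bar y|^2+\dist(u,\cF)+\alpha|u-\bar u|^2
\]
and by
\[
\cE(\tau)=\sup\int_{s+\tau}^{T-\tau}|y-\bar y|^2\,dt,\qquad
\cD(\tau)=\sup\int_{s+\tau}^{T-\tau}D(y,u)\,dt .
\]
The suprema are over all optimal pairs with $T-s\ge2\tau$. Both functions are nonincreasing, and $\cE\le\cD$.

\section{Main results}\label{sec:main}

\begin{theorem}[Exponential turnpike]\label{thm:criterion}
Assume \textup{(H1)--(H4)}. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] There are $C,\mu>0$ such that every optimal pair satisfies $|y(t)-\bar y|\le Ce^{-\mu d(t)}$ on $[s,T]$.
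\item[\textup{(ii)}] $\cE(\tau)=O(\tau^{-\beta})$ for some $\beta>4n-3$.
\item[\textup{(iii)}] $\operatorname{rank}\,[\,A-\mathrm i\omega I\quad\mathsf B\,]=n$ for every $\omega\in\R$.
\end{enumerate}
\end{theorem}

A row vector annihilates $A-\mathrm i\omega I$ and $\mathsf B$ exactly when it annihilates $A-\mathrm i\omega I$ and $R$. So (iii) says that $\hat A$ has no eigenvalue on $\mathrm i\R$.

\begin{theorem}[Temporal sparsity]\label{thm:sparse}
Assume \textup{(H1)--(H4)} and \textup{(iii)}. There are $C,\mu,T^*>0$ such that the following hold for all optimal pairs.
\begin{enumerate}
\item[\textup{(a)}] $|p(t)-\bar p|\le Ce^{-\mu d(t)}$, and $u(t)\in\cF$ for a.e.\ $t$ with $d(t)\ge T^*$.
\item[\textup{(b)}] If $\alpha>0$ or $E=\{0\}$, then $|u(t)-\bar u|\le Ce^{-\mu d(t)}$ a.e.
\item[\textup{(c)}] If the terminal cost is matched, then \textup{(i)}, \textup{(a)} and \textup{(b)} hold with $t-s$ in place of $d(t)$.
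\end{enumerate}
If $E=\{0\}$, then \textup{(i)} holds for every rate smaller than both $\kappa$ and the distance from the spectrum of $A$ to $\mathrm i\R$.
\end{theorem}

Suppose now that (iii) fails. Let $k$ be the smallest size of a Jordan block of $\hat A$ with eigenvalue on $\mathrm i\R$. Let $k^*$ be the least $l$ for which there are $\omega\in\R$, a vector $\xi\in\ker(A-\mathrm i\omega I)^l$ and a left eigenvector $\theta$ of $\hat A$ for $\mathrm i\omega$ with $\theta\Pi\xi\ne0$.

The row $\theta\Pi$ is a left eigenvector of $A$, so it does not vanish on the corresponding generalized eigenspace. Hence $k^*\le n$. Reading $\Pi\xi$ in Jordan coordinates gives $k\le k^*$. Equality holds if $E=\{0\}$, or if the imaginary eigenvalues of $A$ are semisimple.

\begin{theorem}[Integral turnpike in the critical case]\label{thm:critical}
Assume \textup{(H1)--(H4)}, and suppose that \textup{(iii)} fails.
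\begin{enumerate}
\item[\textup{(a)}] $\cE(\tau)\le\cD(\tau)\le C\tau^{1-2k}$ for $\tau\ge1$.
\item[\textup{(b)}] If the terminal cost is matched, then $\cE(\tau)\ge c\tau^{1-2k}$ for $\tau\ge1$, with $c>0$.
\item[\textup{(c)}] For any terminal cost, $\cE(\tau)$ is not $O(\tau^{-\beta})$ for any $\beta>4k^*-2k-1$. In particular, the exponent in \textup{(a)} is optimal whenever $k^*=k$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Stabilization]\label{cor:stab}
Let $\ell(y)\ge c|y-\bar y|^2$, $\ell(\bar y)=0$, $\bar f(\bar y)=0$, $\Psi=0$ and $\bar u=0\in\operatorname{int}U$. Assume \textup{(H1)}, \textup{(H3)} and that $(A,B)$ is stabilizable.

If $A=\partial_y\bar f(\bar y)$ has no eigenvalue on $\mathrm i\R$, then $|y(t)-\bar y|\le Ce^{-\mu(t-s)}$ and $u=0$ a.e.\ on $[s+T^*,T]$, for all optimal pairs.

Otherwise $\cE(\tau)\asymp\tau^{1-2k}$, where $k$ is the smallest size of a Jordan block of $A$ on $\mathrm i\R$. In particular, if $f_\Theta$ is a $\tanh$ or logistic SA-NODE all of whose time weights are nonzero, then $\cE(\tau)\asymp1/\tau$.
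\end{corollary}

\begin{proof}
Hypothesis (H2) holds with $S=0$ and $\cF=\{0\}$. So $\hat A=A$ and the terminal cost is matched, and Theorems~\ref{thm:sparse} and~\ref{thm:critical} apply. In the last case $\bar f$ is constant, so $A=0$ and $k=1$.
\end{proof}

\begin{remark}
We do not determine the optimal exponent when the terminal cost is unmatched and $k^*>k$. Theorem~\ref{thm:criterion} still applies in that case. Nonsmooth activations such as ReLU are not covered by (H1).
\end{remark}

\section{Proofs}\label{sec:proofs}

We normalize $\bar y=0$ and $\bar\ell=0$. The constants $C,c>0$, and those in $O(\cdot)$, do not depend on $s$, $T$ or the optimal pair. Put
\[
v=u-\bar u,\qquad v_j=v\cdot e_j,\qquad r=\sqrt D+e^{-\kappa t}.
\]
The component of $v$ orthogonal to $E$ has norm at most $\dist(u,\cF)$. Hence, on $K\times U$,
\begin{equation}\label{eq:expand}
F=Ay+\sum_jv_j(b_j+M_jy)+O(D+e^{-\kappa t}),\qquad
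\partial_yF=A+\sum_jv_jM_j+O(r).
\end{equation}
Optimal states are uniformly bounded and Lipschitz. So, if $T-s\ge1$,
\begin{equation}\label{eq:interp}
|y(t)|^3\le C\int_{[t-1,t+1]\cap[s,T]}|y|^2 .
\end{equation}
We also use a standard dichotomy estimate. If the spectrum of a matrix $M$ is at distance greater than $\gamma>0$ from $\mathrm i\R$, and $\dot\xi=M\xi+h$ on $[a,b]$, then
\begin{equation}\label{eq:green}
|\xi(t)|\le C\Big(e^{-\gamma(t-a)}|\xi(a)|+e^{-\gamma(b-t)}|\xi(b)|+\int_a^be^{-\gamma|t-t'|}|h(t')|\,dt'\Big).
\end{equation}

\subsection{Dissipativity and uniform adjoint bounds}

\begin{lemma}\label{lem:coercive}
We have $cD\le L\le CD$ on $K\times U$, and $\nabla\ell(0)=-A^\top\bar p$. If $\alpha=0$, then $B$ is injective on $E$.
\end{lemma}

\begin{proof}
The function $L(y,\bar u)=(\nabla\ell(0)+A^\top\bar p)\cdot y+O(|y|^2)$ is nonnegative, so its linear term vanishes. The function $\psi$ is convex and piecewise affine, so Hoffman's error bound \cite{hoffman} gives $\psi\asymp\dist(\cdot,\cF)$ on $U$. Write
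\[
L(y,u)=L(y,\bar u)+L(0,u)+\Xi(y)\cdot v,\qquad \Xi(y)=\bar G(y)^\top\nabla S(y)-B^\top\bar p=O(|y|).
\]
We claim that $|\Xi\cdot v|\le\frac12L(0,u)+C|y|^2$. For $\alpha>0$ this is Young's inequality.

For $\alpha=0$ and $u\in\cF$, the inequality $L\ge0$ gives $\Xi\cdot v\ge-C|y|^2$. Since $\cF-\bar u$ is a neighbourhood of $0$ in $E$, we get $|\Xi\cdot e_j|\le C|y|^2$. Thus $|\Xi\cdot v|\le C|y|^2+C|y|\dist(u,\cF)$ for all $u\in U$, and the claim follows.

The claim and $L\ge c|y|^2$ give $L\asymp D$. Finally, if $\alpha=0$ and $e\in E\cap\ker B$, then $(0,\bar u+te)$ is a stationary optimum for small $t$. So $e=0$.
\end{proof}

Define $\cW(t,x)=V_T(t,x)-S(x)$. Along an optimal pair, dynamic programming and (H1) give
\begin{equation}\label{eq:identity}
\cW(a,y(a))-\cW(b,y(b))=\int_a^bL(y,u)\,dt+O(e^{-\kappa a}),\qquad s\le a\le b\le T.
\end{equation}
With (H3) and Lemma~\ref{lem:coercive}, this yields
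\begin{equation}\label{eq:energy}
\int_s^TD(y,u)\,dt\le C .
\end{equation}

Fix a closed ball $B_\rho\subset\operatorname{int}K_0$ centred at $0$.

\begin{lemma}\label{lem:adjoint}
The adjoints of optimal pairs are uniformly bounded. The functions $V_T(t,\cdot)$ and $\cW(t,\cdot)$ are Lipschitz on $B_\rho$, uniformly in $0\le t\le T$.
\end{lemma}

\begin{proof}
We claim that there is $\delta>0$ such that, for $[t,t+\tau_1]\subset[s,T]$,
\[
t\ge\frac1\delta\ \text{ and }\ \int_t^{t+\tau_1}D\le\delta
\quad\Longrightarrow\quad
|p(t)|\le\frac12|p(t+\tau_1)|+\frac1\delta .
\]
Otherwise take counterexamples for $\delta=1/i$ and translate them to $[0,\tau_1]$. Then $y_i\to0$ uniformly.

We also have $u_i\rightharpoonup\bar u$ weakly$^*$. This is clear if $\alpha>0$. If $\alpha=0$, any weak limit $u$ takes values in $\cF$ and satisfies $B(u-\bar u)=0$, so Lemma~\ref{lem:coercive} applies.

Since $|p_i(0)|\to\infty$, a subsequence of $p_i/|p_i(0)|$ converges uniformly to a solution of $\dot q=-A^\top q$ with $|q(0)|=1$ and $|q(\tau_1)|\le2$. Dividing the minimum condition by $|p_i(0)|$ and passing to the limit gives $q(t)\cdot B(u-\bar u)\ge0$ for all $t$ and all $u\in U$. Apply (H4) with $\xi(0)=q(0)$. Then $q\cdot\xi$ is nondecreasing, so $1\le q(\tau_1)\cdot\xi(\tau_1)\le\frac12$. This contradiction proves the claim.

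Divide $[s,T]$ into intervals of length $\tau_1$, starting from $T$. By \eqref{eq:energy}, the claim applies to all but a bounded number of them. On the others we use Gronwall's inequality. Since $p(T)$ is bounded, so is $p$.

The function $V_T(t,\cdot)$ is locally Lipschitz. At a point of differentiability it is touched from above by $J_{t,T}(\cdot,u)$ with $u$ optimal, so its gradient there is $p(t)$. This gives the uniform Lipschitz bound.
\end{proof}

The Lipschitz bound lets us use approximate trajectories as competitors.

\begin{lemma}\label{lem:penalty}
Let $0\le a\le b\le T$, let $x:[a,b]\to B_{\rho/2}$ be absolutely continuous, and let $u:[a,b]\to U$ be measurable. Then
\begin{align}
V_T(a,x(a))&\le V_T(b,x(b))+\int_a^b\big(\ell(x)+g(u)+C|\dot x-F(x,t,u)|\big)\,dt,\label{eq:penV}\\
\cW(a,x(a))&\le\cW(b,x(b))+C\int_a^b\big(D(x,u)+|\dot x-\bar F(x,u)|\big)\,dt+Ce^{-\kappa a}.\label{eq:penW}
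\end{align}
In particular,
\begin{equation}\label{eq:rest}
\cW(a,0)\le\cW(b,0)+Ce^{-\kappa a}.
\end{equation}
\end{lemma}

\begin{proof}
Take a partition $(t_i)$ of small mesh $\delta$. On $[t_i,t_{i+1}]$, the solution of \eqref{eq:sys} starting at $x(t_i)$ stays in $B_\rho$. It differs from $x$ by at most $e^{C\delta}\int_{t_i}^{t_{i+1}}|\dot x-F(x,t,u)|$. Apply dynamic programming to this solution, and apply Lemma~\ref{lem:adjoint} at time $t_{i+1}$. Summing over $i$ and letting $\delta\to0$ gives \eqref{eq:penV}.

Adding the identity $S(x(b))-S(x(a))=\int_a^b\nabla S(x)\cdot\dot x$ and using $L\le CD$ gives \eqref{eq:penW}. For \eqref{eq:rest}, take $(x,u)=(0,\bar u)$.
\end{proof}

\subsection{Adapted coordinates and comparison curves}

\begin{lemma}\label{lem:coord}
There are a map $\zeta(y)=\Pi y+Q(y)$ into $R^\perp$, with $Q$ homogeneous quadratic, and a matrix function $\Gamma(y)=I+O(|y|)$ such that, along optimal pairs,
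\begin{equation}\label{eq:zeta}
\dot\zeta=\hat A\zeta+O(D+e^{-\kappa t}),\qquad
\dot\Gamma+\Gamma A-\partial_yF\,\Gamma=O(r).
\end{equation}
The function $q=\Gamma^\top p-\bar p$ is uniformly bounded and satisfies
\begin{equation}\label{eq:q}
\dot q=-A^\top q+O(r).
\end{equation}
\end{lemma}

\begin{proof}
If $\alpha>0$, then $|v|\le C\sqrt D$, and \eqref{eq:zeta} follows from \eqref{eq:expand} with $Q=0$ and $\Gamma=I$.

If $\alpha=0$, the $b_j$ are linearly independent. Write $y=\sum_jy^{(j)}b_j+y'$, with $y'$ orthogonal to all the $b_j$, and set
\[
Q(y)=-\Pi\sum_jy^{(j)}M_j\Big(y'+\frac12\sum_iy^{(i)}b_i\Big),\qquad
\Gamma(y)=I+\sum_jy^{(j)}M_j .
\]
Since $\Pi M_ib_j=\Pi M_jb_i$, we have $Q'(y)b_j=-\Pi M_jy$. So, when \eqref{eq:expand} is multiplied by $\Pi+Q'(y)$, the terms $v_j(\Pi M_jy+Q'(y)b_j)$ vanish. This proves the first relation. The second follows from \eqref{eq:expand} and $\dot y^{(j)}=v_j+O(r)$.

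Finally, \eqref{eq:q} follows from \eqref{eq:zeta}, the adjoint equation, the boundedness of $p$, and $\nabla\ell(0)=-A^\top\bar p$.
\end{proof}

The next lemma is the main construction. It shows that motion within $R$ has quadratic cost, and that only the residual in the quotient is paid for linearly.

\begin{lemma}\label{lem:join}
There is $\delta_0>0$ with the following property. Let $[a,b]\subset[0,T]$ with $b-a\ge1$, let $x_a,x_b\in\R^n$, and let $\phi:[a,b]\to R^\perp$ be absolutely continuous. If
\[
\cN:=|x_a|^2+|x_b|^2+|\Pi x_a-\phi(a)|+|\Pi x_b-\phi(b)|+\int_a^b\big(|\phi|^2+|\dot\phi-\hat A\phi|\big)\,dt\le\delta_0,
\]
then $\cW(a,x_a)\le\cW(b,x_b)+C(\cN+e^{-\kappa a})$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Suppose that $\tau=b-a\in[1,2]$ and that $\eps=|x_a|+|x_b|$ is small. We prove that
\begin{equation}\label{eq:step}
\cW(a,x_a)\le\cW(b,x_b)+C\big(\eps^2+|\Pi x_b-e^{\tau\hat A}\Pi x_a|+e^{-\kappa a}\big).
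\end{equation}
The case $\eps=0$ is \eqref{eq:rest}, so let $\eps>0$. We parametrize curves by $[0,\tau]$.

The controllability Gramian of $(A,\mathsf B)$ with weight $t(\tau-t)$ is invertible on $R$. It provides controls $\varphi_j,\varphi_{ij}$ that vanish at $0$ and $\tau$, have $C^1$ norm $O(\eps)$, and for which the solution of
\[
\dot\eta=A\eta+\sum_j\varphi_jb_j+\sum_{i<j}\varphi_{ij}b_{ij},\qquad\eta(0)=x_a,
\]
satisfies $x_b-\eta(\tau)=\Pi x_b-e^{\tau\hat A}\Pi x_a$. The $\varphi_{ij}$ are absent if $\alpha>0$.

By \eqref{eq:penW} and Lemma~\ref{lem:adjoint}, it suffices to find a pair $(x,u)$ with $x(0)=x_a$ and $u(t)\in\cF$ such that
\begin{equation}\label{eq:goal}
D(x,u)+|\dot x-\bar F(x,u)|+|x(\tau)-\eta(\tau)|=O(\eps^2).
\end{equation}
If $\alpha>0$, take $x=\eta$ and $u=\bar u+\sum_j\varphi_je_j$.

Let $\alpha=0$. Fix a small $\delta>0$ and suppose $\eps\le\delta^2$. Put $\nu=(2\pi/\tau)\lceil\delta^2/\eps\rceil$. Assign distinct fixed positive integers $n_{ij}$ to the pairs $i<j$, and put $\nu_{ij}=n_{ij}\nu$. Define
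\[
w=\sum_jw_je_j:=\sum_{i<j}\Big(\frac{2\varphi_{ij}(t)}\delta\cos(\nu_{ij}t)\,e_i+\frac\delta{\nu_{ij}}\sin(\nu_{ij}t)\,e_j\Big).
\]
Then $w(0)=w(\tau)=0$, $|w|\le C\eps/\delta$ and $|\dot w|\le C\delta$, with $C$ independent of $\delta$. Fix $\delta$ so small that $u=\bar u+\sum_j\varphi_je_j+\dot w$ lies in $\cF$. From now on the constants may depend on $\delta$, and $\nu\asymp1/\eps$.

For $\tilde x=\eta+\sum_jw_jb_j$, Taylor expansion gives $\bar F(\tilde x,u)-\dot{\tilde x}=Y+O(\eps^2)$, where
\[
Y=\sum_jw_jAb_j+\sum_j\dot w_jM_j\eta+\Big(\sum_{i,j}w_i\dot w_jM_jb_i-\sum_{i<j}\varphi_{ij}b_{ij}\Big).
\]
We claim that $\int_0^tY=O(\eps^2)$ uniformly in $t$. For the first two sums this follows by integration by parts.

Up to $O(\eps^2)$, the double sum is a trigonometric polynomial in $\nu t$ whose coefficients have $C^1$ norm $O(\eps)$. Only products of equal frequencies contribute to its constant term. The frequency $\nu_{ij}$ contributes $\varphi_{ij}$ to $w_i\dot w_j$, contributes $-\varphi_{ij}$ to $w_j\dot w_i$, and contributes nothing else. So the constant term is $\sum_{i<j}\varphi_{ij}b_{ij}$, which cancels. The oscillating terms integrate to $O(\eps/\nu)=O(\eps^2)$. This proves the claim.

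The curve $x(t)=\tilde x(t)+\int_0^tY$ now satisfies \eqref{eq:goal}, and \eqref{eq:step} follows.

\emph{Step 2.} Divide $[a,b]$ into intervals $I_i=[t_i,t_{i+1}]$ of equal length $\tau\in[1,2]$. With $h=\dot\phi-\hat A\phi$,
\[
\sup_{I_i}|\phi|\le C\big(\|\phi\|_{L^2(I_i)}+\|h\|_{L^1(I_i)}\big),\qquad
|\phi(t_{i+1})-e^{\tau\hat A}\phi(t_i)|\le C\|h\|_{L^1(I_i)}.
\]
Apply \eqref{eq:step} on each $I_i$, using the points $\phi(t_i)$ at interior nodes and $x_a,x_b$ at the ends. All these points are small if $\delta_0$ is small. Summing over $i$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tangent}
There are $\rho_1,C_1>0$ with the following property. Let $(y,u)$ be an optimal pair, let $s\le a<b\le T$, and let $\dot\eta=A\eta$. Suppose that $|y|+|\eta|\le\rho_1$ on $[a,b]$ and $|\eta(b)|\le e^{-C_1(T-b)}$. Then $x=y+\Gamma(y)\eta$ satisfies
\begin{align*}
\cW(a,x(a))-\cW(a,y(a))\le{}&q(b)\cdot\eta(b)+C\int_a^b\big(r|\eta|+|\eta|^2\big)\,dt\\
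&+C\big(e^{C_1(T-b)}|\eta(b)|^2+|y(a)|^2+|\eta(a)|^2\big).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:zeta}, $\dot x-F(x,t,u)=O(r|\eta|+|\eta|^2)$. By Lemma~\ref{lem:coercive},
\[
\ell(x)-\ell(y)=-\bar p\cdot\dot\eta+O(r|\eta|+|\eta|^2).
\]
On $[b,T]$ we keep the control $u$. If $C_1$ is large, Gronwall's inequality shows that the perturbed trajectories stay in a fixed neighbourhood of $K$. It also bounds the second derivative of $J_{b,T}(\cdot,u)$ between $y(b)$ and $x(b)$ by $Ce^{C_1(T-b)}$. Hence
\[
V_T(b,x(b))\le V_T(b,y(b))+(q(b)+\bar p)\cdot\eta(b)+Ce^{C_1(T-b)}|\eta(b)|^2 .
\]
Insert these three estimates in \eqref{eq:penV} and use the optimality of $(y,u)$. Then subtract
\[
S(x(a))-S(y(a))=\bar p\cdot\eta(a)+O(|y(a)|^2+|\eta(a)|^2).\qedhere
\]
\end{proof}

\subsection{The rank condition implies the exponential turnpike}

Assume (iii), and put $H=(T-s)/2$. When $H$ is bounded, the estimates of this subsection and the next follow from the uniform bounds. So let $H$ be large.

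For $b-a\ge1$, Lemma~\ref{lem:join} with $\phi=0$, together with \eqref{eq:identity}, gives
\begin{equation}\label{eq:cut}
\int_a^bD\le C\big(Z(a)+Z(b)+e^{-\kappa a}\big),\qquad Z=|y|^2+|\zeta(y)|.
\end{equation}
If the smallness condition of that lemma fails, \eqref{eq:cut} follows from \eqref{eq:energy}.

The matrix $\hat A$ has no imaginary eigenvalue. So \eqref{eq:green} and \eqref{eq:zeta} give, for some $\gamma\in(0,\kappa)$,
\[
|\zeta(y(t))|\le Ce^{-\gamma d(t)}+C\int_s^Te^{-\gamma|t-t'|}D(t')\,dt'.
\]
Let $0<\mu\le\gamma/2$ and $I_\mu=\int_s^Te^{\mu d}D$. Since $d$ is $1$-Lipschitz,
\[
\int_s^Te^{\mu d}Z\le C(1+I_\mu),
\]
with $C$ independent of $\mu$.

Now take $a=s+\tau$ and $b=T-\tau$ in \eqref{eq:cut}, multiply by $e^{\mu\tau}$, and integrate over $0\le\tau\le H-1$. By Fubini's theorem,
\[
\frac1\mu\Big(e^{-\mu}I_\mu-\int_s^TD\Big)\le\int_s^T\frac{e^{\mu\min\{d,H-1\}}-1}\mu\,D\,dt\le C(1+I_\mu).
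\]
For small $\mu$, this and \eqref{eq:energy} give $I_\mu\le C$. By \eqref{eq:interp} and the Cauchy--Schwarz inequality, after decreasing $\mu$,
\begin{equation}\label{eq:exp}
|y(t)|\le Ce^{-\mu d(t)},\qquad\int_s^Te^{\mu d}\,r\,dt\le C .
\end{equation}
This proves (iii)$\Rightarrow$(i). The implication (i)$\Rightarrow$(ii) is immediate.

\subsection{Proof of Theorem~\ref{thm:sparse}}

\emph{Convergence of the adjoint.} Split $q$ according to the spectrum of $A^\top$. By \eqref{eq:green}, \eqref{eq:q} and \eqref{eq:exp}, the part corresponding to eigenvalues off $\mathrm i\R$ is $O(e^{-\mu d})$, for small $\mu$. The remaining part $q^c$ is determined by the products $q\cdot\xi$ with $\xi\in\mathcal C$, where $\mathcal C$ is the real spectral subspace of $A$ for $\mathrm i\R$. By (iii), $\Pi\mathcal C=\{0\}$.

Fix $\vartheta\in(0,\frac12)$ with $C_1\vartheta\le\mu/4$. Put $a=s+H$ and $b=T-\vartheta H$. For a unit vector $\xi\in\mathcal C$, let
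\[
\eta(t)=\eps e^{(t-b)A}\xi,\qquad\eps=\pm e^{-\mu H/2}.
\]
Then $|\eta|\le C|\eps|H^n$ on $[a,b]$ and $\Pi\eta=0$. Let $x=y+\Gamma\eta$, and note that $|\Pi x(a)|\le C|y(a)|$. By \eqref{eq:identity}, and by Lemma~\ref{lem:join} on $[a-1,a]$ with $\phi=0$,
\[
\cW(a,y(a))\le\cW(a-1,y(a-1))+Ce^{-\kappa H}\le\cW(a,x(a))+C\big(e^{-\mu H}+\eps^2H^{2n}\big).
\]
Lemma~\ref{lem:tangent} applies for large $H$, and gives
\[
-\eps\,q(b)\cdot\xi\le C\Big(e^{-\mu H}+|\eps|H^ne^{-\mu\vartheta H}+\eps^2\big(H^{2n+1}+e^{\mu H/4}\big)\Big).
\]
Using both signs of $\eps$, we get $|q^c(b)|\le Ce^{-\mu'H}$ for some $\mu'>0$.

For any $t\in[s,T]$, equation \eqref{eq:q} yields
\[
|q^c(t)|\le CH^n|q^c(b)|+C\Big|\int_t^b(1+|t-t'|)^n\,r(t')\,dt'\Big|.
\]
For $t'$ between $t$ and $b$ we have $d(t')\ge\vartheta d(t)$ and $|t-t'|\le2d(t')/\vartheta$. So \eqref{eq:exp} shows that $q^c$ decays exponentially in $d(t)$. Since $p-\bar p=q+O(|y|)$, the first assertion of (a) follows, after decreasing $\mu$.

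\emph{Identification of the face.} By the minimum condition, $u(t)$ minimizes
\[
\psi(u)+\tfrac\alpha2|u-\bar u|^2+z(t)\cdot(u-\bar u),\qquad z=G_\Phi^\top p-B^\top\bar p=O(e^{-\mu d}).
\]
Compare $u(t)$ with its projection onto $\cF$, which is no farther from $\bar u$. This gives
\[
c\,\dist(u(t),\cF)\le|z(t)|\dist(u(t),\cF).
\]
Thus $u(t)\in\cF$ whenever $|z(t)|<c$. This proves (a), and also (b) when $E=\{0\}$. If $\alpha>0$, comparison with $\bar u$ gives $|u-\bar u|\le2|z|/\alpha$, which completes (b).

\emph{Matched terminal cost.} In this case $\cW(T,y(T))\ge\cW(T,0)$ and $\nabla\Psi(0)=\bar p$. With $a=s+H$, Lemma~\ref{lem:adjoint}, \eqref{eq:identity} and \eqref{eq:rest} give
\[
\int_a^TD\le C\big(|y(a)|+e^{-\kappa a}\big)\le Ce^{-\mu H}.
\]
Hence \eqref{eq:exp} holds with $t-s$ in place of $d(t)$, for a smaller $\mu$. Moreover $q(T)=O(|y(T)|)$.

In \eqref{eq:q}, integrate forward from $s$ the components for eigenvalues of $A$ with positive real part. Integrate the other components backward from $T$, where their propagator grows at most polynomially. This gives $|q(t)|\le Ce^{-\mu(t-s)}$ for small $\mu$. The identification of the face is unchanged, and (c) follows.

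\emph{The rate when $E=\{0\}$.} Here $\hat A=A$, and $u=\bar u$ where $d\ge T^*$. If (i) holds with rate $\mu$, then $\dot y-Ay=O(e^{-\min\{2\mu,\kappa\}d})$. By \eqref{eq:green}, (i) then holds with any rate smaller than $2\mu$, $\kappa$ and the distance from the spectrum of $A$ to $\mathrm i\R$. Finitely many iterations finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:critical} and end of the proof of Theorem~\ref{thm:criterion}}

Assume that (iii) fails. For an optimal pair and an interval $I=[a,b]\subset[s,T]$ of length $\tau\ge3$, put
\[
\Delta_I=\int_ID+e^{-\kappa a}+\tau^{1/2-k}\|y\|_{L^2(I)} .
\]

\begin{lemma}\label{lem:window}
If $\Delta_I$ is smaller than a fixed constant, then
\begin{equation}\label{eq:window}
\cW(a,y(a))\le\cW(b,0)+C\Delta_I,\qquad\cW(a,0)\le\cW(b,y(b))+C\Delta_I .
\end{equation}
For each left eigenvector $\theta$ of $\hat A$ with imaginary eigenvalue, and with no smallness condition,
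\begin{equation}\label{eq:observe}
|\theta\zeta(y(s))|\le C_\theta\Big(\int_s^aD+e^{-\kappa s}+\Delta_I\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $h=\dot\zeta-\hat A\zeta$, and take all norms over $I$. We have $\|h\|_1\le C(\int_ID+e^{-\kappa a})$ and $\|\zeta\|_2\le C\|y\|_2$.

Use complex Jordan coordinates for $\hat A$. In a block of size $l\ge k$ with eigenvalue $\mathrm i\omega$, multiplication by $e^{-\mathrm i\omega t}$ reduces the equations to
\[
\dot\zeta_j=\zeta_{j+1}+h_j\quad(1\le j\le l),\qquad\zeta_{l+1}=0.
\]
The rescaled functions $\tau^{j-1}\zeta_j(a+\tau t)$ solve the same system on $[0,1]$, with a forcing term of $L^1$ norm at most $C\tau^{l-1}\|h\|_1$. The homogeneous system on $[0,1]$ is observable from its first coordinate. Variation of constants therefore gives
\begin{equation}\label{eq:jordan}
\sup_I|\zeta_j|\le C\big(\tau^{1/2-j}\|\zeta\|_2+\tau^{l-j}\|h\|_1\big).
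\end{equation}
The functional $\theta$ is a combination of last coordinates of such blocks. So \eqref{eq:jordan} with $j=l$ gives $|\theta\zeta(y(a))|\le C\Delta_I$. By \eqref{eq:zeta}, $|\theta\zeta|$ changes on $[s,a]$ by at most $C(\int_s^aD+e^{-\kappa s})$. This proves \eqref{eq:observe}.

For \eqref{eq:window}, choose $a'\in[a,a+1]$ and $b'\in[b-1,b]$ with $|y(a')|^2+|y(b')|^2\le\int_ID$. By \eqref{eq:identity} and \eqref{eq:rest}, it suffices to prove \eqref{eq:window} with $a',b'$ in place of $a,b$.

Let $\chi$ be a smooth function on $I$, equal to $1$ on its first third and to $0$ on its last third, with $|\chi^{(i)}|\le C\tau^{-i}$ for $0\le i\le n$. In each block as above, set
\[
\phi_j=\sum_{i=0}^{j-1}\binom{j-1}i\chi^{(i)}\zeta_{j-i},\qquad1\le j\le l.
\]
By Pascal's rule, $\dot\phi_j=\phi_{j+1}+O(|h|)$ for $j<l$, and
\[
\dot\phi_l=\sum_{i=1}^l\binom li\chi^{(i)}\zeta_{l+1-i}+O(|h|).
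\]
By \eqref{eq:jordan}, $\|\dot\phi_l\|_1\le C(\tau^{1/2-l}\|\zeta\|_2+\|h\|_1)\le C\Delta_I$.

In the blocks with eigenvalues off $\mathrm i\R$, set $\phi=\chi\zeta$. The residual there is $\chi h+\dot\chi\zeta$. We have $\sup_I|\zeta|\le C(\|\zeta\|_2+\|h\|_1)$. So, by \eqref{eq:green}, these components of $\zeta$ are $O(\|h\|_1+e^{-\gamma\tau/3}\|\zeta\|_2)=O(\Delta_I)$ on the middle third of $I$.

Return to the original coordinates and take real parts. We obtain a curve $\phi$ in $R^\perp$ with
\[
\phi(a')=\zeta(y(a')),\qquad\phi(b')=0,\qquad|\phi|\le C|\zeta|,\qquad\|\dot\phi-\hat A\phi\|_1\le C\Delta_I .
\]
Apply Lemma~\ref{lem:join} on $[a',b']$, first with $\phi$ from $y(a')$ to $0$, and then with $\zeta-\phi$ from $0$ to $y(b')$. This gives \eqref{eq:window}.
\end{proof}

\emph{Proof of (a).} Fix a large integer $N$, let $\tau$ be large depending on $N$, and let $T-s\ge4\tau$. Choose intervals
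\[
I_1=[a_1,a_1']\subset[s+\tau,s+2\tau],\qquad I_2=[a_2,a_2']\subset[T-2\tau,T-\tau],
\]
of length $\tau/N$, with $\int_{I_j}D\le\cD(\tau)/N$. Both $\Delta_{I_j}$ are at most
\[
\Delta=\cD(\tau)/N+e^{-\kappa\tau}+(\tau/N)^{1/2-k}\cE(\tau)^{1/2},
\]
which is small by \eqref{eq:energy}. By \eqref{eq:identity}, \eqref{eq:window} and \eqref{eq:rest},
\[
c\int_{a_1}^{a_2'}D\le\cW(a_1',0)-\cW(a_2,0)+C\Delta\le C\Delta .
\]
Hence, with $C$ independent of $N$,
\begin{equation}\label{eq:recursion}
\cD(2\tau)\le\frac CN\,\cD(\tau)+C_N\big(\tau^{1/2-k}\cE(\tau)^{1/2}+e^{-\kappa\tau}\big).
\end{equation}
Use $\cE\le\cD$ and Young's inequality, and take $N$ large. This gives $\cD(2\tau)\le4^{-k}\cD(\tau)+C\tau^{1-2k}$ for large $\tau$. Dyadic iteration and monotonicity prove (a).

\medskip
\emph{Proof of (b).} Take a vector generating a Jordan chain of $\hat A$ of length $k$ with imaginary eigenvalue, and let $\theta$ be the last coordinate of that block. Its real or imaginary part $\xi\in R^\perp$ satisfies
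\[
\theta\xi\ne0,\qquad|e^{t\hat A}\xi|\le C(1+|t|)^{k-1}.
\]
Let $s=\tau$, $T=4\tau$ and $\eps=\eps_0\tau^{1-2k}$, with $\eps_0$ small. Consider an optimal pair starting at $\eps\xi$.

Apply Lemma~\ref{lem:join} to $\phi(t)=\eps e^{(t-s)\hat A}\xi$ and its endpoints. Here $\cN\le C\eps^2\tau^{2k-1}=C\eps_0\eps$. Since the terminal cost is matched,
\[
\cW(T,\phi(T))\le\cW(T,0)+C|\phi(T)|^2\le\cW(T,y(T))+C\eps_0\eps .
\]
So \eqref{eq:identity} gives $\int_s^TD\le C(\eps_0\eps+e^{-\kappa\tau})$. Now \eqref{eq:observe} with $I=[2\tau,3\tau]$ yields
\[
c\eps\le C\big(\eps_0\eps+e^{-\kappa\tau}+\tau^{1/2-k}\cE(\tau)^{1/2}\big).
\]
Fix $\eps_0$ small. Then $\cE(\tau)\ge c\tau^{1-2k}$ for large $\tau$, and hence for all $\tau\ge1$ by monotonicity.

\medskip
\emph{Proof of (c).} Write $l=k^*$, and suppose that $\cE(\tau)=O(\tau^{-\beta})$ with $\beta>4l-2k-1$. By \eqref{eq:recursion} with $N$ large,
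\begin{equation}\label{eq:fast}
\cD(\tau)+\tau^{1/2-k}\cE(\tau)^{1/2}\le C\tau^{-\beta'},\qquad\beta'=k+\frac{\beta-1}2>2l-1 .
\end{equation}
We derive incompatible upper and lower bounds for a second difference of $\cW$.

By the definition of $k^*$, there are a left eigenvector $\theta$ of $\hat A$ with imaginary eigenvalue and a real vector $\xi$ such that
\[
|\theta\Pi e^{tA}\xi|=1,\qquad|e^{tA}\xi|\le C(1+|t|)^{l-1}\qquad(t\in\R).
\]
Fix $\tau_0$ large and $\eps_0$ small. Let $H\to\infty$, and put $\eps=\eps_0H^{1-2l}$. The symbol $o(\cdot)$ refers to this limit, and the constants $C,c$ do not depend on $\tau_0$ or $\eps_0$.

Take an optimal pair $(y,u)$ on $[s,T]=[H,7H]$ starting at $0$. By \eqref{eq:fast}, there is $a\in[2H,3H]$ with $|y(a)|^2\le CH^{-2l}$. Set
\[
b=T-\tau_0,\qquad\eta(t)=\eps e^{(t-b)A}\xi,\qquad x^\pm=y(a)\pm\Gamma(y(a))\eta(a).
\]
Then $|\eta|\le CH^{-l}$ on $[a,b]$, so $|y(a)|^2+|\eta(a)|^2=o(\eps)$. Define
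\[
\Sigma=\cW(a,x^+)+\cW(a,x^-)-2\cW(a,y(a)).
\]

\emph{Upper bound.} On $[a,b]$ we have $d(t)\ge\tau_0$ and $T-t\le5d(t)$. By \eqref{eq:interp} and \eqref{eq:fast}, $|y|\le\rho_1/2$ there if $\tau_0$ is large. The Cauchy--Schwarz inequality on the sets $\{2^j\tau_0\le d<2^{j+1}\tau_0\}$ gives
\[
\int_a^br|\eta|\le C\eps\sum_{j\ge0}(2^j\tau_0)^{l-1/2}\,\cD(2^j\tau_0)^{1/2}+o(\eps)\le C\eps\,\tau_0^{(2l-1-\beta')/2}+o(\eps).
\]
Also $\int_a^b|\eta|^2\le C\eps_0\eps$. Add the conclusions of Lemma~\ref{lem:tangent} for $\eta$ and $-\eta$. The terms $\pm q(b)\cdot\eta(b)$ cancel, and we get
\begin{equation}\label{eq:upper}
\Sigma\le C\big(\tau_0^{(2l-1-\beta')/2}+\eps_0\big)\eps+o(\eps).
\end{equation}

\emph{Lower bound.} For large $H$ we have $x^\pm\in K_0$. Let $y^\pm$ be optimal on $[a,T]$ starting at $x^\pm$, with deviations $D^\pm$. By \eqref{eq:fast}, $\Delta_I=o(\eps)$ for $y$ on $I=[a,a+H]$, and for $y^\pm$ on $I=[a+H,a+2H]$. So \eqref{eq:window} gives
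\[
\cW(a,y(a))\le\cW(a+H,0)+o(\eps)\le\cW(a+2H,y^\pm(a+2H))+o(\eps).
\]
Apply \eqref{eq:identity} and \eqref{eq:observe} to $y^\pm$. This gives
\[
\cW(a,x^\pm)-\cW(a,y(a))\ge c\int_a^{a+2H}D^\pm-o(\eps)\ge c|\theta\zeta(x^\pm)|-o(\eps).
\]
Finally,
\[
\theta\zeta(x^+)-\theta\zeta(x^-)=2\theta\Pi\eta(a)+O(|y(a)|^2+|\eta(a)|^2),
\]
which has modulus $2\eps+o(\eps)$. Hence $\Sigma\ge2c\eps-o(\eps)$. This contradicts \eqref{eq:upper} when $\tau_0$ is large and $\eps_0$ is small, and proves (c).

Since $4k^*-2k-1\le4n-3$, part (c) also gives (ii)$\Rightarrow$(iii). This completes the proof of Theorem~\ref{thm:criterion}. \qed

\section{Examples}\label{sec:examples}

Both systems below are $\tanh$ networks; constants are neurons with zero inner weights. We take $\ell(y)=|y|^2$, $\Psi=0$, and $K_0$ the closed unit ball.

In both, every point of $K_0$ can be steered to $\bar y=0$ in bounded time, which gives the cost bound in (H3). With the storage functions given below, it follows that $\int_s^T|y|^2\le C(1+|y(T)|)$ along optimal pairs. Velocities are bounded, so optimal states stay in a fixed ball $K$. Thus (H3) holds.

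\subsection{The brackets are needed}

Let $U=[-2,2]^3$ and
\[
\dot y_1=u_1-1,\qquad\dot y_2=u_2-1,\qquad\dot y_3=u_3+(u_2-1)\tanh y_1 .
\]
The stationary optimum is $\bar y=0$, $\bar u=(1,1,0)$. With $S=-(\lambda+\alpha)(y_1+y_2)$,
\[
L=|y|^2+\lambda(|u|_1-u_1-u_2)+\tfrac\alpha2|u-\bar u|^2,\qquad\cF=[0,2]^2\times\{0\}.
\]
Also $A=0$ and $B=I$, so (H1)--(H4) hold. The vectors $b_1$, $b_2$, $b_{12}$ form the standard basis of $\R^3$.

If $\alpha=0$, the exponential turnpike holds, and $u_3$ vanishes outside bounded boundary layers. If $\alpha>0$, however small, then (iii) fails with $k=k^*=1$. So $\cE(\tau)=O(1/\tau)$, and the exponent is optimal. The same failure occurs for $\alpha=0$ if the $\tanh$ term is deleted, although this changes neither $(A,B)$ nor $L$.

\subsection{The switch-off time and the initial arc}

Let $U=[-1,1]$, $\alpha=0$, $\gamma\in\{0,1\}$ and
\[
\dot y=-\gamma\tanh y+u\tanh t .
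\]
Corollary~\ref{cor:stab} applies with $A=-\gamma$ and $B=1$. Consider an optimal pair with $s=0$ and $x=1$.

Let $\gamma=1$. The turnpike is exponential and the switch-off time is bounded. However, $u=0$ near $t=0$, because $|p(t)|\tanh t<\lambda$ there. The adjoint of the zero control satisfies $p(1)\ge c_0>0$ for all $T\ge2$, with $c_0$ independent of $\lambda$. So, if $\lambda<c_0\tanh1$, the zero control is not optimal. The optimal control is then nontrivial but has no initial arc of full amplitude.

Let $\gamma=0$. Then $\cE(\tau)\asymp1/\tau$. For large $T$ the zero control is not optimal, since its cost is $T$. Let $t_1\in(0,T)$ be the supremum of the essential support of $u$. On $[t_1,T]$ the state is constant, so
\[
|p(t)|\tanh t=2|y(T)|\,(T-t)\tanh t .
\]
By the minimum condition, this function equals $\lambda$ at $t_1$ and is at most $\lambda$ afterwards. Its right derivative at $t_1$ is therefore nonpositive, that is, $\sinh(2t_1)\ge2(T-t_1)$. Hence $t_1\ge\frac12\log T$ for large $T$. So the rank condition cannot be dropped from Theorem~\ref{thm:sparse}.

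\end{document}
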